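# Limits of Binary Hashing in Hyperbolic Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random hash function is $(r,cr,p_1,p_2)$-sensitive if points within distance $r$ collide with probability at least $p_1$, and points at distance at least $cr$ collide with probability at most $p_2$. Deng, Gao, Lu, Luo and Xin hash a disk in the hyperbolic plane to one bit with a random geodesic. Their family has $1-p_2=c(1-p_1)$, and hence exponent $\rho\le 1/c$. We study how far this can be improved on sufficiently large balls of $\mathbb H^d$, $d\ge2$.

For every real $c>1$ and $r\ge5$, we prove that every family satisfies $1-p_2\le c(1+20/r)(1-p_1)$. For $1<c\le2$, the best exponent of a one-bit family tends to exactly $1/c$ as $r\to\infty$. For $c=1+\varepsilon\le2$, it is $1-\Theta(\varepsilon)$ at every radius when $d\ge3$. In the plane with $r\le1$ it is $1-\Theta(\sqrt\varepsilon)$, attained by random annuli. Finally, if an arbitrary decoder replaces the collision test, then $\Theta(\min\{\sqrt d/\varepsilon,1/\varepsilon^2\})$ bits per point are necessary and sufficient at the worst radius, for constant error probability.

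## 1 Introduction

Locality sensitive hashing (LSH), introduced by Indyk and Motwani [12], reduces proximity questions to equality tests. Its simplest instances return one bit, as in Charikar's random hyperplane hash [4].

Hyperbolic space is a common host for hierarchical data, because it contains nearly isometric copies of scaled trees. Deng, Gao, Lu, Luo and Xin [6] recently initiated the study of LSH in this space. They obtain $\rho\le1/c$ in $\mathbb H^2$ from random geodesics, and $\rho\le1.59/c$ in $\mathbb H^d$ by projecting to the plane.

Their lower bound, $1/c^2-o_d(1)$, is transferred from Euclidean space at small radii. It makes no use of curvature and says nothing about the plane. In this paper we prove lower bounds that hold already in the plane. The strongest uses the tree-like geometry at large radii and matches the geodesic hash, including its constant.

### 1.1 LSH Framework

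Throughout, $\mathbb H^d$ has curvature $-1$ and distance $d_{\mathbb H}$.

**Definition 1.** Let $B\subseteq\mathbb H^d$, $r>0$, $c>1$ and $0\le p_2<p_1<1$. Call a pair of points *near* if its distance is at most $r$, and *far* if its distance is at least $cr$. A distribution over functions $h$ from $B$ to a countable set is an *$(r,cr,p_1,p_2)$-sensitive family* if near pairs collide with probability at least $p_1$ and far pairs collide with probability at most $p_2$. Its *exponent* is $\rho=\ln(1/p_1)/\ln(1/p_2)$. It is *binary* if $h$ takes values in $\{0,1\}$.

As in [6], the domain is a ball. A *large ball* is one whose radius exceeds a threshold depending only on $r$ and $c$. Lower bounds for large balls also apply to the whole space. Since $\mathbb H^d\subset\mathbb H^{d+1}$, they pass to higher dimensions.

In fixed dimension, a lower bound on $\rho$ needs a restriction on the family, because random partitions into cells of diameter less than $cr$ can achieve $p_2=0<p_1$. We consider two restrictions: that $p_2$ is close to $1$, and that the family is binary. The geodesic hash satisfies both.

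We use two elementary facts. First, subdividing a geodesic gives

$$\Pr[h(x)\ne h(y)]\le\lceil d_{\mathbb H}(x,y)/r\rceil\,(1-p_1).\tag{1}$$

Second, a binary function on $N$ pairwise far points has at least $N(N-2)/4$ colliding pairs. If $B$ contains such points, every binary family therefore has

$$p_2\ge\frac12-\frac1{2(N-1)}.\tag{2}$$

In particular, $p_2\ge1/3$ on large balls.

Let $\rho^*_d(r,c)$ be the limit, as $R\to\infty$, of the infimum of $\rho$ over binary families on a ball of radius $R$ in $\mathbb H^d$.

The planar construction of [6] works in every dimension. By Crofton's formula [18], there is a locally finite invariant measure on hyperplanes for which those separating $x$ from $y$ have mass $d_{\mathbb H}(x,y)$. Sample one of the hyperplanes meeting the ball, whose total mass is $W$, and return the side on which a point lies. The collision probability is $1-d_{\mathbb H}(x,y)/W$. Hence, using Bernoulli's inequality,

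$$1-p_2=c(1-p_1)\qquad\text{and}\qquad\rho_d^*(r,c)\le1/c.\tag{3}$$

### 1.2 Our Results and Techniques

Our main result complements (3) at large radii.

**Theorem 2.** *Let $d\ge2$, $r\ge5$ and $c>1$. Consider an $(r,cr,p_1,p_2)$-sensitive family on a large ball in $\mathbb H^d$.*

*(a) We have $1-p_2\le c(1+20/r)(1-p_1)$. Consequently, $\rho\ge\dfrac{\sqrt{p_2}}{c(1+20/r)}$.*

*(b) If the family is binary, then $1/\rho\le c^*+60c/r$, where $c^*=c$ for $c\le2$ and $c^*=c+\min\{1,4/c\}$ for $c>2$.*

**Corollary 3.** *For every $d\ge2$ and $1<c\le2$, we have $\lim_{r\to\infty}\rho^*_d(r,c)=1/c$.*

No invariance under isometries is assumed, and buckets may have any shape. Inequality (1) gives $1-p_2\le\lceil c\rceil(1-p_1)$, so the content of part (a) lies in non-integer $c$. For $c=1.01$, it lowers the factor from $2$ to $1.01+O(1/r)$.

The proof places a binary tree in the plane and compares near and far pairs at all height differences. Each comparison is charged to martingale increments of the hash function. Vertical geodesics then bound the sum of these increments.

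At arbitrary radii, a spectral argument gives a bound that distinguishes the plane from higher dimensions. All implicit constants in the next three theorems are absolute.

**Theorem 4.** *Let $r>0$ and $0<\varepsilon\le1$. Put $\gamma=\varepsilon$ if $d\ge3$, and $\gamma=\varepsilon+\sqrt{\varepsilon/(1+r)}$ if $d=2$. Every $(r,(1+\varepsilon)r,p_1,p_2)$-sensitive family on a large ball in $\mathbb H^d$ has $p_1-p_2=O(\gamma)$. If it is binary, then $\rho\ge1-O(\gamma)$.*

The square root in the plane is necessary.

**Theorem 5.** *For $0<r\le1$ and $0<\varepsilon\le1$, there is a binary $(r,(1+\varepsilon)r,\frac12+\Omega(\sqrt\varepsilon),\frac12)$-sensitive family on all of $\mathbb H^2$. It has $\rho\le1-\Omega(\sqrt\varepsilon)$.*

Thus random geodesics can be beaten at small radii, and the conclusion of Corollary 3 does not hold at every radius. Together with (3), we obtain:

| Dimension and radius | $1-\rho_d^*(r,1+\varepsilon)$ | Construction |
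|---|---|---|
| $d\ge3$, every $r$ | $\Theta(\varepsilon)$ | hyperplanes |
| $d=2$, $r\ge1/\varepsilon$ | $\Theta(\varepsilon)$ | geodesics |
| $d=2$, $r\le1$ | $\Theta(\sqrt\varepsilon)$ | annuli |

Last, we ask what can be gained by giving up the collision test.

**Definition 6.** A *$b$-bit code* for $(\mathbb H^d,r,c)$ is a random pair consisting of a map $h:\mathbb H^d\to\{0,1\}^b$ and a decoder. For every near or far pair $x,y$, the decoder must determine from $h(x),h(y)$ which case holds, with probability at least $2/3$.

**Theorem 7.** *Let $d\ge2$ and $0<\varepsilon\le1$. The least $b$ such that $(\mathbb H^d,r,1+\varepsilon)$ has a $b$-bit code for every $r>0$ is*

$$\Theta\big(\min\{\sqrt d/\varepsilon,\ 1/\varepsilon^2\}\big).$$

The hyperbolic plane therefore needs $\Theta(1/\varepsilon)$ bits. In the Euclidean plane $O(\log(2/\varepsilon))$ bits suffice: store a short random tag of a randomly shifted grid cell, and an approximate position inside it.

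### 1.3 Related Work on Lower Bounds and Codes

The LSH lower bounds of Motwani, Naor and Panigrahy [16] and of O'Donnell, Wu and Zhou [17] require growing dimension. So does the tradeoff between $p_1$ and $p_2$ on the sphere due to Andoni et al. [2]. The triangle inequality behind (1) appears in [4].

Our martingale decomposition is related to the analysis of radial Schur multipliers on trees by Haagerup, Steenstrup and Szwarc [9]. Our kernels need not be radial, and the sharp constant uses the fact that they come from partitions. The spectral argument is in the spirit of Herz's majorization principle [11]. The annulus hash modifies the ball carving of Charikar et al. [5].

Codes of length $O(\varepsilon^{-2})$ for Hamming and Euclidean distances go back to Kushilevitz, Ostrovsky and Rabani [14]. Alon and Klartag [1] determined the dependence on dimension for additive-error sketches of Euclidean point sets, and we use their randomized rounding idea. For trees, Esperet, Harms and Kupavskii [8] report an $O(\varepsilon^{-1}\log\varepsilon^{-1})$ bound and credit an earlier unpublished manuscript.

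Our code lower bound uses augmented indexing [15] with geometrically decreasing scales, as in [7]. Precision requirements for hyperbolic coordinates were studied in [3]. Theorem 7 applies to arbitrary randomized encodings.

## 2 Lower Bound for $\mathbb H^2$ at Large Radius

In this section we prove Theorem 2. It suffices to treat $d=2$.

Write $q=1-p_1$. For a general family, let $\psi(y)=2y$. For a binary family we may instead take

$$\psi(y)=\begin{cases}2y(1-y),&0\le y\le1/2,\\ 1/2,&y>1/2.\end{cases}$$

Let $\Psi$ be the piecewise linear function with $\Psi(j)=\psi(jq)$ at the integers $j\ge0$. In both cases $\Psi$ is concave, nondecreasing and $2q$-Lipschitz. Both parts of the theorem follow from one inequality.

**Lemma 8.** *Under the assumptions of Theorem 2,*

$$p_1-p_2\le\Psi\Big(\frac{c-1}2\Big)+\frac{20c}r\,q.$$

We use the half-plane model, in which

$$2\cosh d_{\mathbb H}\big((z,x),(z',x')\big)=\frac z{z'}+\frac{z'}z+\frac{|x-x'|^2}{zz'}.\tag{4}$$

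Set

$$m=\Big\lfloor\frac r{\ln3}\Big\rfloor-1,\qquad s=\Big\lceil\frac12\Big(\frac{cr}{\ln3}-m+3\Big)\Big\rceil.$$

Since $r\ge5$ and $r/\ln3<m+2$, we have

$$m\ge r/2,\qquad 2s\le(c-1)m+2c+5.\tag{5}$$

Let $M$ be a large integer, to be chosen in terms of $r$ and $c$, and let $L=M+s+m$. For integers $|i|\le L$ and strings $\omega\in\{0,1\}^{\{-L,\dots,L\}}$, define

$$P_i(\omega)=\Big(3^i,\ \sum_k\omega_k3^k\Big).$$

We assume that the ball contains this finite set. In this section, constants in $O(\cdot)$ may depend on $r$ and $c$, but not on $M$ or the family.

**Claim 9.** *Let $0\le a<m$, $i=k-a$ and $j=k-(m-1-a)$. The pair $P_i(\omega),P_j(\omega')$ is near if $\omega,\omega'$ agree in all digits above $k$. It is far if their highest differing digit is $k+s$.*

*Proof.* We have $|i-j|\le m-1$ and $2k-i-j=m-1$. Let $t$ be the distance between the points.

In the first case, the horizontal difference is less than $3^{k+1}/2$. By (4),

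$$e^t\le2\cosh t\le(2+9/4)\,3^{m-1}\le3^{m+1}\le e^r.$$

In the second case, it exceeds $3^{k+s}/2$, so

$$e^t\ge\cosh t\ge3^{m-1+2s}/8\ge3^{m+2s-3}\ge e^{cr}.\qquad\square$$

Take $\omega$ uniformly at random. Let $f_i(h,\omega)$ be the standard basis vector indexed by the label $h(P_i(\omega))$. Inner products of such functions include the expectation over $h$ and $\omega$.

Let $E_k$ average over the digits of index at most $k$. These operators are orthogonal projections with decreasing ranges. If $\omega'$ is obtained from $\omega$ by resampling those digits, then

$$\langle f_i,E_kf_j\rangle=\Pr[h(P_i(\omega))=h(P_j(\omega'))].$$

Define

$$G_i(k)=1-\|E_kf_i\|^2,\qquad F(t)=\frac1M\sum_{i=1}^MG_i(i+t)\quad(0\le t<s+m).$$

The number $G_i(i+t)$ is the probability of separating a random pair whose distance is bounded in terms of $r$ and $c$. By (1), it is $O(q)$. Hence shifting the range of $i$ in the definition of $F(t)$ by at most $s+m$ changes the average by $O(q/M)$.

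We first bound the collision gap by increments of $F$.

**Lemma 10.**

$$m(p_1-p_2)\le\sum_{a=0}^{m-1}\big(F(a+s)-F(a)\big)+F(s-1+m)-F(s-1)+O(q/M).$$

*Proof.* Fix $1\le k\le M$, and take $a,i,j$ as in Claim 9. The first part of the claim gives $\langle f_i,E_kf_j\rangle\ge p_1$.

The operator $2E_{k+s}-E_{k+s-1}$ flips digit $k+s$ and resamples the lower digits. So the second part gives $\langle f_i,(2E_{k+s}-E_{k+s-1})f_j\rangle\le p_2$.

The difference of the two operators is

$$T=(E_k-E_{k+s})+(E_{k+s-1}-E_{k+s}).$$

This is a sum of two orthogonal projections, and so is positive semidefinite. Therefore

$$p_1-p_2\le\langle f_i,Tf_j\rangle\le\tfrac12\langle f_i,Tf_i\rangle+\tfrac12\langle f_j,Tf_j\rangle,$$

where $\langle f_i,Tf_i\rangle=2G_i(k+s)-G_i(k)-G_i(k+s-1)$.

Sum over $a$ and average over $k$. The substitution $a\mapsto m-1-a$ exchanges $i$ and $j$, so the two terms contribute equally. We get

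$$m(p_1-p_2)\le\sum_{a=0}^{m-1}\big(2F(a+s)-F(a)-F(a+s-1)\big)+O(q/M).$$

The terms $F(a+s)-F(a+s-1)$ telescope, which gives the lemma. $\square$

Next we bound the increments using vertical geodesics.

**Lemma 11.** *For integers $t,j\ge0$ with $t+jm<s+m$,*

$$F(t+jm)-F(t)\le\Psi(j)+O(q/M).$$

*Proof.* Fix $i$ and put $k=i+jm+t$. The points $P_i(\omega)$ and $P_{i+jm}(\omega)$ are at distance $jm\ln3\le jr$. By (1), they are separated with probability at most $jq$.

The values $u=E_kf_i$ and $v=E_kf_{i+jm}$ are random probability vectors. By convexity, their total variation distance $\delta=\frac12|u-v|_1$ satisfies $\mathbb E\delta\le jq$.

We claim that, pointwise,

$$|v|_2^2-|u|_2^2\le\psi(\delta).$$

For a general family, the left side is $\sum_l(v_l-u_l)(v_l+u_l)\le2\sum_l(v_l-u_l)_+=2\delta$.

For a binary family, let $y_u,y_v$ be the smaller coordinates of $u,v$. The left side equals $\psi(y_u)-\psi(y_v)$, and $|y_u-y_v|\le\delta$. The claim follows because $\psi$ is nondecreasing and subadditive.

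Jensen's inequality now gives $G_i(k)-G_{i+jm}(k)\le\psi(jq)$. Average over $1\le i\le M$. $\square$

*Proof of Lemma 8.* The integers $s,\dots,s+m-1$ represent each residue modulo $m$ once. Write them as $t+j_tm$ for $0\le t<m$. Comparing sums gives $\sum_tj_t=s$. Lemmas 10 and 11 and the concavity of $\Psi$ yield

$$m(p_1-p_2)\le\sum_t\Psi(j_t)+\Psi(1)+O(q/M)\le m\Psi(s/m)+3q,$$

once $M$ is large in terms of $r$ and $c$. By (5) and the Lipschitz bound on $\Psi$,

$$p_1-p_2\le\Psi\Big(\frac{c-1}2\Big)+\frac{2c+8}m\,q\le\Psi\Big(\frac{c-1}2\Big)+\frac{20c}r\,q.\qquad\square$$

For binary families we need one more estimate, whose proof is deferred to Appendix A.

**Claim 12.** *For the binary choice of $\psi$ and $0<q<1$,*

$$\max\Big\{\frac12,\ 1-q-\Psi\Big(\frac{c-1}2\Big)\Big\}\ge(1-q)^{c^*}.$$

*Proof of Theorem 2.* Put $\kappa=20c/r$. With $\psi(y)=2y$, Lemma 8 reads $1-p_2\le(c+\kappa)q$. The bound on $\rho$ in (a) follows from $q\le\ln(1/p_1)$ and $\ln(1/p)\le(1-p)/\sqrt p$.

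For (b), we first note that $p_2+\kappa q\ge1/2$ on a large ball. Indeed, if $p_2<1/2$, then (a) gives $q>1/(2(c+\kappa))$, and we apply (2) with $N$ large. Lemma 8 and Claim 12 now give $p_2+\kappa q\ge p_1^{c^*}$. Since $p_2\ge1/3$,

$$p_2e^{3\kappa q}\ge p_2+\kappa q\ge p_1^{c^*}.$$

Taking logarithms gives $\ln(1/p_2)\le(c^*+3\kappa)\ln(1/p_1)$. $\square$

## 3 Lower Bounds for $\mathbb H^d$ at Every Radius

In this section we prove Theorem 4. It suffices to treat $d=2$ and $d=3$.

We use the following standard facts [10, 13]. The spectrum of $-\Delta$ on $L^2(\mathbb H^d)$ is $[(d-1)^2/4,\infty)$. Parametrize it as $(d-1)^2/4+\lambda^2$ with $\lambda\ge0$. The operator $A_t$ that averages over spheres of radius $t$ acts on this spectrum by the bounded continuous multiplier

$$\varphi_\lambda(t)=C_d(t)\int_0^t\cos(\lambda u)\,(\cosh t-\cosh u)^{(d-3)/2}\,du,\qquad C_d(t)>0.$$

Let $w_t$ be the probability density on $[0,t)$ proportional to $(\cosh t-\cosh u)^{(d-3)/2}$. Then

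$$\frac{\varphi_\lambda(t)}{\varphi_0(t)}=\int\cos(\lambda u)\,w_t(u)\,du.\tag{6}$$

Put $t_1=(1-\varepsilon/4)r$ and $t_2=(1+5\varepsilon/4)r$. The following calculation is in Appendix B.

**Claim 13.** *For $d\in\{2,3\}$, we have $\|w_{t_1}-w_{t_2}\|_1=O(\gamma)$.*

*Proof of Theorem 4.* Choose compactly supported smooth functions of unit norm whose Rayleigh quotients tend to $(d-1)^2/4$. Taking absolute values preserves these quotients, so the spectral measures of the absolute values concentrate at $\lambda=0$. Hence there is a compactly supported $g\ge0$ with $\|g\|_2=1$ and

$$\Big|\frac{\langle A_tg,g\rangle}{\varphi_0(t)}-1\Big|\le\frac\varepsilon2\qquad\text{for }t=t_1,t_2.\tag{7}$$

Take a ball containing the support of $g$. Before hashing, round each point of the ball to a finite $\varepsilon r/8$-net. This gives a measurable $(t_1,t_2,p_1,p_2)$-sensitive family, which we again denote by $h$.

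Sum the spectral measures of the functions $g\mathbf 1_{\{h=l\}}$ over all labels $l$, and let $\nu$ be the expectation of this sum over $h$. Then $\nu$ is a probability measure, and

$$\int\varphi_\lambda(t)\,d\nu(\lambda)=\int g(x)\ \mathbb E_{y:\,d_{\mathbb H}(x,y)=t}\big[g(y)\Pr[h(x)=h(y)]\big]\,dx.$$

Because $g\ge0$, this is at least $p_1\langle A_tg,g\rangle$ at $t=t_1$ and at most $p_2\langle A_tg,g\rangle$ at $t=t_2$. By (6), (7) and Claim 13,

$$p_1-p_2\le\varepsilon+\int\Big(\frac{\varphi_\lambda(t_1)}{\varphi_0(t_1)}-\frac{\varphi_\lambda(t_2)}{\varphi_0(t_2)}\Big)d\nu\le\varepsilon+\|w_{t_1}-w_{t_2}\|_1=O(\gamma).$$

Now suppose that the family is binary. Since $p_1>1/3$, there is an integer $k\ge1$ with $P=p_1^k\in[1/6,1/2]$. Concatenating $k$ independent hashes gives a family with gap

$$P-P^{1/\rho}\ge\tfrac16\big(1-2^{-(1-\rho)}\big)\ge\frac{1-\rho}{12}.$$

The bound just proved applies to this family too, so $1-\rho=O(\gamma)$. $\square$

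## 4 Locality Sensitive Hashing for $\mathbb H^2$ at Small Radius

In this section we prove Theorem 5. Let $D=(1+\varepsilon)r\le2$. If a disk of diameter $D$ contains two points at distance almost $D$, then both lie close to its boundary. Removing the middle of the disk therefore keeps these pairs while reducing the area.

> **Annulus hash**
>
> 1. Choose an integer $j\ge0$ with probability $(1-2^{-1/2})2^{-j/2}$, and put $w=2^j\varepsilon r$.
> 2. For $o\in\mathbb H^2$, let $A(o)=\{x: D/2-w\le d_{\mathbb H}(o,x)<D/2\}$.
> 3. Sample centers and arrival times from a unit-rate Poisson process on $\mathbb H^2\times[0,\infty)$. Give each center an independent fair bit.
> 4. Hash $x$ to the bit of the earliest center $o$ with $x\in A(o)$.

**Lemma 14.** *The points of a near pair select the same center with probability $\Omega(\sqrt\varepsilon)$.*

*Proof.* Let $t=d_{\mathbb H}(x,y)\le r$ and $v=D-t\in[\varepsilon r,D]$. With probability $\Omega(\sqrt{\varepsilon r/v})$, the width satisfies $v\le w<2v$. Condition on this width. The points then select the same center with probability

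$$\frac{\operatorname{area}(A(x)\cap A(y))}{\operatorname{area}(A(x)\cup A(y))}.$$

The denominator is at most $4\pi w\sinh(D/2)=O(vD)$.

A point at distance less than $D/2$ from both $x$ and $y$ is at distance more than $t-D/2=D/2-v$ from each. So the lens formed by the two open disks lies in $A(x)\cap A(y)$.

To estimate its area, use Fermi coordinates $(\sigma,\xi)$ along a geodesic through $x$ and $y$, centered at their midpoint. The area element is $\cosh\xi\,d\sigma\,d\xi$. The distances to $x$ and $y$ have hyperbolic cosines $\cosh\xi\cosh(t/2\pm\sigma)$. We have $\ln\cosh\xi\le\xi^2/2$ and

$$\ln\cosh(D/2)-\ln\cosh(D/2-v/4)\ge(v/4)\tanh(D/4).$$

Hence the lens contains all points with $|\sigma|\le v/4$ and $\xi^2<(v/2)\tanh(D/4)$. Its area is therefore $\Omega(v^{3/2}D^{1/2})$.

The unconditional probability is $\Omega\big(\sqrt{\varepsilon r/v}\cdot\sqrt{v/D}\big)=\Omega(\sqrt\varepsilon)$. $\square$

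Far points never select the same center, so $p_2=1/2$. By Lemma 14 we may take $p_1=(1+p)/2$ with $p=\Omega(\sqrt\varepsilon)$. Then $\rho=1-\log_2(1+p)\le1-p$, which proves Theorem 5.

## 5 Binary Codes for $\mathbb H^d$

In this section we prove Theorem 7. We use the half-space model, where (4) holds with $x,x'\in\mathbb R^{d-1}$.

By varying its height, a query can test horizontal distances at $\Theta(r)$ scales. When $\varepsilon r$ is of order $1/\sqrt d$, each scale reveals $\Theta(d)$ bits. This accounts for the bound $\sqrt d/\varepsilon$.

### 5.1 Lower Bound

We may assume $\varepsilon\le1/100$, since otherwise the claimed bound is a constant. Put

$$k=\min\{d-1,\lfloor10^{-4}\varepsilon^{-2}\rfloor\},\qquad r=\frac1{10\varepsilon\sqrt k}\ge10,\qquad n=\lfloor r/10\rfloor.$$

We work in $\mathbb H^{k+1}\subseteq\mathbb H^d$. Let $X_1,\dots,X_n\in\{\pm1\}^k$ be independent and uniform. Define

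$$x=\sum_{l=1}^n101^{-l}X_l,\qquad y_{j,i}=\sum_{l<j}101^{-l}X_l+101^{-j}\sqrt k\,e_i.$$

Fix $j$ and $i$, and let $w=\sum_{l>j}101^{j-l}X_l$. The coordinates of $w$ are independent, have mean zero, and are at most $1/100$ in absolute value. Expanding the square gives

$$101^{2j}|x-y_{j,i}|^2=\mu_j-2\sqrt k\,X_{j,i}+Z,$$

where $\mu_j=2k+\mathbb E|w|^2\in[2k,3k]$ and

$$Z=2\langle X_j,w\rangle-2\sqrt k\,w_i+\big(|w|^2-\mathbb E|w|^2\big).$$

The three terms of $Z$ have $L^2$ norms at most $\sqrt k/50$, $\sqrt k/50$ and $\sqrt k/10^4$. By Chebyshev's inequality, $|Z|\le\sqrt k$ with probability at least $399/400$. Put $t_j=101^{-j}\sqrt{\mu_j}$. On this event,

$$\begin{aligned}X_{j,i}=1&\implies|x-y_{j,i}|^2\le t_j^2,\\ X_{j,i}=-1&\implies|x-y_{j,i}|^2\ge\Big(1+\frac1{3\sqrt k}\Big)t_j^2.\end{aligned}\tag{8}$$

We now choose heights that turn each $t_j$ into hyperbolic distance $r$. Let

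$$\Phi(z)=2z_0z\cosh r-z_0^2-z^2,$$

with $z_0>0$ fixed by $\Phi(z_0)=t_n^2$. On $[z_0,z_0\cosh r]$, the function $\Phi$ increases by a factor of $\cosh^2(r/2)$. Since

$$1\le t_j/t_n\le101^{n-1}\sqrt{3/2}\le\cosh(r/2),$$

this interval contains a height $z_j$ with $\Phi(z_j)=t_j^2$. By (4),

$$\cosh d_{\mathbb H}\big((z_0,x),(z_j,y_{j,i})\big)=\cosh r+\frac{|x-y_{j,i}|^2-t_j^2}{2z_0z_j}.$$

Moreover, $t_j^2/(2z_0z_j)\ge(\cosh r-1)/2\ge(\cosh r)/3$.

The first case of (8) therefore gives a near pair. The second gives a far pair, because

$$\Big(1+\frac1{9\sqrt k}\Big)\cosh r\ge e^{\varepsilon r}\cosh r\ge\cosh((1+\varepsilon)r).$$

Consider a $b$-bit code with randomness $\mathcal R$, and let $S=h(z_0,x)$. From $\mathcal R$, $S$ and $X_1,\dots,X_{j-1}$, one can encode the query $(z_j,y_{j,i})$ and run the decoder. This recovers $X_{j,i}$ with probability at least $\frac23\cdot\frac{399}{400}>0.66$. Let $H_2$ be the binary entropy function. The chain rule, subadditivity of entropy and Fano's inequality give

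$$b\ge\sum_{j=1}^n\big(k-H(X_j\mid X_{<j},S,\mathcal R)\big)\ge nk\big(1-H_2(0.66)\big)=\Omega(\sqrt k/\varepsilon).$$

This is the lower bound in Theorem 7.

### 5.2 Upper Bound

Fix $r>0$ and put $\eta=\varepsilon(1+r)/4$. Regard $P=(z,x)$ and $P'=(z',x')$ as vectors in $\mathbb R^d$. Equation (4) is equivalent to

$$|P-P'|=2\sqrt{zz'}\,\sinh(d_{\mathbb H}(P,P')/2).$$

Since $\coth u\ge\max\{1,1/u\}$,

$$\ln\frac{\sinh((1+\varepsilon)r/2)}{\sinh(r/2)}\ge\max\{\varepsilon r/2,\ \ln(1+\varepsilon)\}\ge\eta.$$

Cut the $\ln z$ axis into randomly shifted intervals of length $30r$, and give each resulting slab an independent random 5-bit tag. Each point stores its tag, and the decoder answers "far" if the tags differ. A near pair is split with probability at most $1/30$. Distinct slabs have equal tags with probability $1/32$. It therefore suffices to handle a pair in a common slab with error at most $1/10$.

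Each point applies the dilation that maps its slab to $1\le z<e^{30r}$. It then stores $\ln z$, rounded up to a multiple of $\eta/4$, using $O(\log(2/\varepsilon))$ bits.

Let $\tau=2\sinh(r/2)$. The decoder computes $t=\tau\sqrt{zz'}$ using the rounded heights. Then $\tau\le t\le\tau e^{30r+\eta/4}$, and it remains to distinguish

$$|P-P'|\le t\qquad\text{from}\qquad|P-P'|\ge e^{3\eta/4}t.\tag{9}$$

**Case 1: $\eta\ge1/\sqrt d$.** For each $\sigma>0$, there is a binary hash on $\mathbb R^d$ with collision probability $(1+e^{-|P-P'|/\sigma})/2$. To obtain it, take an isometry-invariant Poisson hyperplane process of suitable intensity, and return the parity of the number of hyperplanes separating $P$ from the origin.

Put $\theta=\max\{1,\eta\}/4$ and $\bar\eta=\min\{1,\eta\}$. Store $O(\bar\eta^{-2})$ independent such bits for each scale $\sigma=\tau e^{j\theta}$ with integer $0\le j\le2+30r/\theta$.

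The decoder selects a scale $\sigma\in[t,te^\theta]$. At this scale, the collision probabilities in the two cases of (9) differ by $\Omega(\bar\eta)$. For $\eta\le1$, this holds because $t/\sigma\in[e^{-1/4},1]$. For $\eta>1$, it holds because $t/\sigma\le1$ and $e^{3\eta/4}t/\sigma\ge e^{1/2}$.

Counting collisions thus decides (9) with error at most $1/10$. Since $\bar\eta\ge\max\{1/\sqrt d,\varepsilon/4\}$, the length is

$$O\Big(\frac{1+r/\theta}{\bar\eta^2}\Big)=O\Big(\frac1{\varepsilon\bar\eta}\Big)=O\big(\min\{\sqrt d/\varepsilon,1/\varepsilon^2\}\big).$$

**Case 2: $\eta<1/\sqrt d$.** Put $g=\eta\tau/1000$, $v=(P-P')/g$ and $T=t/g$. Then $T\ge1000/\eta>\sqrt d$.

Round $P$ to $X=\lfloor P/g+U\rfloor\in\mathbb Z^d$, using a shared uniform shift $U\in[0,1)^d$. The difference $V=X-X'$ has independent coordinates, with $\mathbb EV_i=v_i$, $|V_i-v_i|\le1$ and $\operatorname{Var}V_i\le1/4$.

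Call an integer vector a *candidate* if its length is at most $4000e^{30r}/\eta$. For a near pair, $|V|\le2T$, so $V$ is a candidate. Comparing volumes, the number $K$ of candidates is at most $(Ce^{30r}/(\eta\sqrt d))^d$ for an absolute constant $C$.

Each point stores $\langle\alpha,X\rangle\bmod1$ to within $1/(1000K)$, where $\alpha\in[0,1)^d$ is shared and uniform. A candidate $W$ *matches* if $\langle\alpha,W\rangle$ is within $2/(1000K)$, modulo $1$, of the difference of the stored values. If $V$ is a candidate, it matches. For $W\ne V$, the value $\langle\alpha,V-W\rangle$ is uniform modulo $1$. Hence some wrong candidate matches with probability at most $8/1000$.

Use two independent copies of this construction. The decoder answers "near" if the copies have matching candidates $W_1,W_2$ with

$$\langle W_1,W_2\rangle\le(1+\eta/2)T^2.$$

The true product $\langle V_1,V_2\rangle$ has mean $|v|^2$ and variance at most $|v|^2+d$.

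- For a near pair, the mean is below the threshold by at least $\eta T^2/2\ge500T$. The standard deviation is at most $2T$.
- For a far pair, $|v|^2\ge(1+3\eta/2)T^2$, so the mean is above the threshold by at least $0.4\eta|v|^2\ge400|v|$. The standard deviation is at most $2|v|$.

By Chebyshev's inequality, the total error, including wrong matches, is less than $1/10$. The length is

$$O\Big(d(1+r)+d\ln\frac1{\eta\sqrt d}\Big)=O\Big(\frac{d\eta}\varepsilon+\frac{\sqrt d}\eta\Big)=O\Big(\frac{\sqrt d}\varepsilon\Big).$$

Here $\sqrt d<1/\eta\le4/\varepsilon$, so this is also $O(1/\varepsilon^2)$. This proves Theorem 7.

## 6 Conclusion

As the radius grows, random geodesics attain the optimal ratio of separation probabilities for every $c>1$, and the optimal binary exponent for $1<c\le2$. At small radii in the plane, annuli do better when $c$ is close to $1$.

Two gaps remain for binary families. For $c>2$, we only place the limit points of $1/\rho_d^*(r,c)$, as $r\to\infty$, between $c$ and $c+\min\{1,4/c\}$. In the plane, we do not determine the order of $1-\rho_2^*$ when $1\ll r\ll1/\varepsilon$. Our results also do not determine the high-dimensional exponent of unrestricted families, which may use many buckets and small collision probabilities.

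## A Proof of Claim 12

Put $P=1-q-\Psi((c-1)/2)$. We may assume $(1-q)^{c^*}>1/2$. Then $q<1/2$, $cq<1$ and $e^{-c^*q}>1/2$.

If $c\le2$, then $\Psi((c-1)/2)=(c-1)q(1-q)$. Bernoulli's inequality gives

$$P=(1-q)\big(1-(c-1)q\big)\ge(1-q)^c.$$

Now let $c>2$, and put $x=(c-1)q$ and $y=cq$. Concavity gives $\Psi((c-1)/2)\le\psi(x/2)=x-x^2/2$. Hence

$$P\ge1-q-x+x^2/2\ge e^{-x}-q.$$

When $c^*=c+1$, this implies

$$P\ge e^{-c^*q}(1+2q)-q\ge e^{-c^*q}.$$

When $c^*=c+4/c$, we use three inequalities:

$$\frac{x^2}2\ge\frac{y^2}2-\frac{y^2}c,\qquad e^{-y}\le1-y+\frac{y^2}2-\frac{y^3}8,\qquad\frac y8\Big(y-\frac4c\Big)^2\ge0.$$

The second holds because $0\le y\le1$. Together they give

$$P\ge e^{-y}+\frac{y^3}8-\frac{y^2}c\ge e^{-y}-\frac{2q}c\ge e^{-c^*q}\Big(1+\frac{4q}c\Big)-\frac{2q}c\ge e^{-c^*q}.$$

In both cases $P\ge e^{-c^*q}\ge(1-q)^{c^*}$. $\square$

## B Proof of Claim 13

For $d=3$, the density $w_t$ is uniform on $[0,t)$. Thus $\|w_{t_1}-w_{t_2}\|_1=2(1-t_1/t_2)\le3\varepsilon$.

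For $d=2$, factoring $\cosh t-\cosh u$ gives $w_t=g_t/Z_t$, where

$$g_t(u)=\big[(1-e^{-(t-u)})(1-e^{-(t+u)})\big]^{-1/2}$$

and, after substituting $u=tv$,

$$Z_t=\int_0^1\Big[\frac t{1-e^{-t(1-v)}}\cdot\frac t{1-e^{-t(1+v)}}\Big]^{1/2}dv.$$

For $a>0$, the function $t/(1-e^{-at})$ increases with $t$ and is at least $\max\{t,1/a\}$. So $Z_t$ increases with $t$, and $Z_t\ge\max\{t,1\}$. Also, $g_t(u)$ decreases with $t$ for fixed $u<t$. It follows that $w_{t_2}\le w_{t_1}$ on $[0,t_1)$, and hence

$$\|w_{t_1}-w_{t_2}\|_1=2\int_{t_1}^{t_2}w_{t_2}(u)\,du.$$

Put $\delta=t_2-t_1\le\frac32\varepsilon t_2$. Since $1/(1-e^{-x})\le1+1/x$, the right side is at most

$$\frac{2\sqrt{1+1/t_2}\,\big(\delta+2\sqrt\delta\big)}{\max\{t_2,1\}}.$$

This is $O(\varepsilon+\sqrt{\varepsilon/t_2})$ when $t_2\ge1$, and $O(\sqrt\varepsilon)$ when $t_2<1$. Since $t_2\ge r$, both bounds are $O(\gamma)$. $\square$
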